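\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem*}{Problem}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lp}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\enc}{\mathrm{enc}}

\title{Restless Bandits in Which Waiting Never Hurts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foussoul, Goyal, Papadigenopoulos and Zeevi gave a constant approximation for planning last switch dependent bandits with monotone payoffs, and suggested that monotonicity might make richer classes of restless bandits approximable. We prove this for all \emph{patient} restless bandits. Here each arm is a finite Markov decision process with partially ordered states, higher states are better, no decline is permanent, and an arm that waits never moves down. With $k$ plays per round, we give a polynomial-time policy that earns, in the long run, a fraction $\max\{3/4,\ 1-k^k/(e^k k!)\}$ of the optimum. The ratio does not depend on the number of states or on mixing times, and indexability is not needed. For one play per round, it improves on the factor $1-1/e$ known for the special cases of blocking, recharging and last switch dependent bandits. We also prove that, for every $k$, an efficient policy must lose an $\Omega(1/\sqrt{k})$ fraction, unless NP has randomized algorithms with running time $N^{O(\log\log N)}$. Under this assumption, the best achievable ratio for the class is therefore $1-\Theta(1/\sqrt{k})$. When the payoffs are unknown, an optimistic version of our policy has approximate regret $\widetilde{\mathcal O}(\sqrt{T})$.
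\end{abstract}

\section{Introduction}

In many uses of multi-armed bandits, the player's own decisions change the environment: a user tires of a song, a queue empties, a resource needs time to grow back. The general model for such effects is the \emph{restless bandit} of Whittle \cite{Whi88}, in which each arm is a Markov decision process and at most $k$ arms can be played per round. Planning in this model is PSPACE-hard even to approximate \cite{PT99}. Most guarantees that apply to general arms are asymptotic, with $k$ growing in proportion to the number of arms \cite{WW90,HXCW23,HXCW24}.

For small $k$, progress has come one model at a time. In \emph{recharging} bandits \cite{KI18}, the payoff of an arm increases with the time since its last play. A sequence of works \cite{BSSS19,SLZZ21,PCS22} reached the approximation ratio
\[
\gamma_k = 1-\frac{k^k}{e^k k!} \;\geq\; 1-\frac{1}{\sqrt{2\pi k}}
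\]
for this model, which is $1-1/e$ when $k=1$. Foussoul, Goyal, Papadigenopoulos and Zeevi \cite{FGPZ23} obtained $(1-\epsilon)\gamma_k$ for the monotone case, $k$-MLSD, of the \emph{last switch dependent} bandits of \cite{LCCG22}. In all these models the state of an arm is a deterministic counter. The paper \cite{FGPZ23} closes by proposing to treat richer classes of restless bandits that have a similar monotonicity.

\paragraph{Patient restless bandits.} We keep the monotonicity and drop the counter.

\begin{problem*}[Patient Restless Bandits ($k$-PRB)]
Each of $n$ arms is a finite Markov decision process whose actions are divided into plays and rests. Its states are partially ordered, and whatever can be done in one state can be done at least as well in a higher one. In every state the arm can wait: it has a rest that never lowers the state. From any state, the arm can be brought to or above any other. In each round, the decision-maker sees the states, plays at most $k$ arms and rests the others. The goal is to maximize the expected total payoff of the plays.
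\end{problem*}

Transitions may be random, plays may move an arm in any direction, and different arms may evolve on unrelated time scales. Besides $k$-MLSD, the class contains blocking with random announced delays, parallel queues with finite buffers, and every communicating Markov decision process that can be paused (Appendix~\ref{apx:examples}).

\paragraph{Summary of contributions.} We determine the approximability of $k$-PRB for every $k$, up to an absolute constant factor in the loss.
\begin{enumerate}
\item There is a polynomial-time policy with long-run approximation ratio
\[
\alpha_k=\max\{3/4,\gamma_k\}
\]
(Theorem~\ref{thm:main}). For $k=1$ and $k=2$, this exceeds the best ratios we know of in the literature even for blocking, recharging and last switch dependent bandits, namely $\gamma_1\approx0.632$ and $\gamma_2\approx0.729$. The guarantee holds against Whittle's relaxation, and for $k=1$ no policy can guarantee more than $15/19\approx0.789$ against that benchmark.
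\item There is an absolute constant $c>0$ such that, for every fixed $k$, no efficient policy has a ratio above $1-c/\sqrt{k}$, unless NP has randomized algorithms with running time $N^{O(\log\log N)}$ (Theorem~\ref{thm:hard}). In particular, under this assumption the class has no approximation scheme.
\item If the dynamics are known and the payoffs are not, the ratio $\alpha_k$ can be attained with regret $\widetilde{\mathcal O}(\sqrt T)$ (Theorem~\ref{thm:regret}). For $k$-MLSD, improving the rate $\widetilde{\mathcal O}(T^{2/3})$ was another question of \cite{FGPZ23}.
\end{enumerate}
Appendix~\ref{apx:related} discusses earlier work and the sources of our tools.

\subsection{Technical Challenges and Roadmap}

\paragraph{Postponing plays.} The algorithms of \cite{PCS22,FGPZ23} let every arm follow its own virtual trajectory and discard the plays that collide. This is where the factor $\gamma_k$ comes from. For a general patient arm, a play cannot be discarded, because it may be needed to reach valuable states. It can, however, be postponed. Section~\ref{sec:lp} turns a solution of the relaxation into stationary virtual chains that the real arms can follow at any pace.

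\paragraph{Resolving collisions with a stack.} Postponement makes the arms dependent. Their requests for plays may come in long bursts or lock into a bad phase, and we have no mixing assumption with which to control this. In Section~\ref{sec:planning} we place the requests on a stack and freeze every arm that lies below the top. As in the classical last-come-first-served queue \cite{BCMP75,Kel79}, the resulting system has an explicit stationary distribution, and the speed of each arm depends only on the play rates. We show that this system can be executed in whole rounds with no long-run loss. We then show that, if the stack is empty a quarter of the time, every arm runs at speed at least $3/4$.

\paragraph{Hardness that survives delays.} A patient arm can escape any single conflict by waiting, so a reduction must spread each constraint over a constant fraction of time. In Section~\ref{sec:hard}, one arm broadcasts an encoded assignment through the timing of its rests, and every other arm checks one clause against the broadcast using little memory. We run $k$ copies of this gadget on separated time scales. Their imbalances then behave like martingale differences and add up to $\Omega(\sqrt k)$.

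\paragraph{Online learning.} Payoffs are observed at the real states of the arms, which may differ from the virtual ones. Section~\ref{sec:learning} handles this with confidence bounds that are themselves monotone.

\medskip
The proofs are given in Appendices~\ref{apx:lp}--\ref{apx:learning}.

\section{Problem Definition and Notation}\label{sec:def}

There are $n$ arms, indexed by $[n]=\{1,\dots,n\}$. Arm $i$ has finitely many states, and each state has finitely many actions. Every action is of one of two kinds, a \emph{play} or a \emph{rest}. A \emph{step} $z$ consists of a state $s(z)$ and one of its actions. We write $\ZZ_i$ for the set of steps of arm $i$ and $\ZZ_i^\bullet$ for those that are plays. Step $z$ has mean payoff $p_i(z)\in[0,1]$, which is zero for rests, and the next state is drawn from a distribution $P_i(z)$.

In each round, the decision-maker observes all states and takes one step for each arm, of which at most $k$ are plays. The arms then move independently. We denote by $\opt(T)$ the largest expected payoff of an adaptive policy over $T$ rounds from the given initial states.

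\paragraph{Patience.} The states of each arm carry a preorder $\succeq$. If $s'\succeq s$, we say that $s'$ \emph{dominates} $s$. For measures of equal mass, $\mu'\succeq\mu$ means that they have a coupling supported on the pairs $(s',s)$ with $s'\succeq s$. We assume the following for every arm $i$.
\begin{description}
\item[(P1) Higher is better.] For each step $z$ and each state $s'\succeq s(z)$, there is a step $z'=\phi_i(z,s')$ at $s'$, of the same kind as $z$, with $p_i(z')\geq p_i(z)$ and $P_i(z')\succeq P_i(z)$.
\item[(P2) Waiting never hurts.] Each state $s$ has a rest, called \emph{waiting}, that leads only to states dominating $s$.
\item[(P3) Recovery.] For all states $s,s'$, some policy for arm $i$ alone leads from $s$ to a state dominating $s'$ in at most $D$ rounds in expectation, where $1\leq D<\infty$.
\end{description}
For $k$-MLSD with upper saturation time $\tau^{\max}$, we can take $D=\tau^{\max}$. In planning, $D$ affects neither the ratio nor the running time.

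\paragraph{Computation.} The states, orders, payoffs and transition probabilities are listed in the input as rational data. The maps $\phi_i$ and the couplings in (P1) can be found by maximum flow. Policies for (P3) solve stochastic shortest path problems and can be found by linear programming. A policy is \emph{polynomial-time} if its preprocessing and each of its rounds take polynomial time, where we allow draws from explicitly given rational distributions.

\section{LP Relaxation Based on Stochastic Dominance}\label{sec:lp}

\subsection{Definition and Properties of the Relaxation}

We use Whittle's relaxation, with flow conservation weakened to dominance:
\begin{align}
\max_{x\geq0}\quad & \sum_{i\in[n]}\sum_{z\in\ZZ_i}p_i(z)\,x_{i,z} \tag{LP}\label{LP}\\
\text{s.t.}\quad & \sum_{i\in[n]}\sum_{z\in\ZZ_i^\bullet}x_{i,z}\leq k, \tag{C.1}\label{C1}\\
& \sum_{z\in\ZZ_i}x_{i,z}=1 \qquad \forall i\in[n], \tag{C.2}\label{C2}\\
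& \sum_{z\in\ZZ_i}x_{i,z}P_i(z)\ \succeq\ \sum_{z\in\ZZ_i}x_{i,z}\,\delta_{s(z)} \qquad \forall i\in[n]. \tag{C.3}\label{C3}
\end{align}
Here $\delta_s$ is the unit mass at $s$. Constraint \eqref{C3} becomes linear once the entries of a coupling are added as variables. Let $\lp^*\leq k$ be the optimal value.

\begin{lemma}\label{lem:lp}
For every $T$, we have $T\cdot\lp^*\geq\opt(T)-knD$.
\end{lemma}

\subsection{Virtual Chains and Mirroring}

\begin{definition}[Virtual Chain]\label{def:chain}
Let $x_i=(x_{i,z})_z$ satisfy \eqref{C2} and \eqref{C3}. Fix a coupling $\Gamma_i$ of the two sides of \eqref{C3}, supported on pairs $(u,s)$ with $u\succeq s$. A \emph{successor} $z^+$ of a step $z$ in the support of $x_i$ is generated by three draws: first $u\sim P_i(z)$, then $s\sim\Gamma_i(\cdot\mid u)$, and finally $z^+$ from $x_i$ conditioned on $s(z^+)=s$. We denote the law of $z^+$ by $K_i(z,\cdot)$.
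\end{definition}

If $z\sim x_i$, then $(u,s)\sim\Gamma_i$, and so $z^+\sim x_i$. Thus $x_i$ is stationary for $K_i$. We never need this chain to be irreducible or aperiodic. The next lemma is a stochastic version of the mirroring idea of \cite{FGPZ23}.

\begin{lemma}\label{lem:mirror}
Suppose that, at the start of a round, the real state of arm $i$ dominates $s(z)$. Then the decision-maker can \emph{execute} $z$, in the following sense. The arm takes a real step of the same kind as $z$, with mean payoff at least $p_i(z)$. At the end of the round, a step $z^+$ is produced such that the new real state dominates $s(z^+)$. Conditionally on the past and on the outcomes of the other arms in this round, $z^+$ has law $K_i(z,\cdot)$.
\end{lemma}

By (P2), the real state continues to dominate $s(z^+)$ for as long as the arm waits. So the steps of a virtual chain can be executed one after another, with arbitrary pauses in between.

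\section{Design and Analysis of the Planning Algorithm}\label{sec:planning}

\subsection{Description of the Algorithm and Main Result}

Let $x$ be an optimal solution of \eqref{LP}. Define the play rate of arm $i$, its share of the capacity, and its payoff per play by
\[
\rho_i=\sum_{z\in\ZZ_i^\bullet}x_{i,z},\qquad r_i=\frac{\rho_i}{k},\qquad w_i=\frac1{\rho_i}\sum_{z\in\ZZ_i}p_i(z)\,x_{i,z}.
\]
Arms with $\rho_i=0$ wait forever, and we remove them from the notation. Number the rest so that $w_1\geq\dots\geq w_n$. Then $\sum_i r_i\leq1$ and $\lp^*=k\sum_i w_ir_i$. Our main procedure, the \emph{stack policy}, has a rational parameter $\beta\in(0,1)$ and consists of three parts.

\paragraph{Admission.} For a vector $\mathbf y$ of probabilities, let $N$ be a sum of independent Bernoulli variables with these means, and put
\[
Z(\mathbf y)=\E[N!],\qquad I(\mathbf y)=\frac{\PP(N=0)}{Z(\mathbf y)}.
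\]
If $I(r_1,\dots,r_n)\geq\beta$, set $m=n$ and $\tilde r_i=r_i$ for all $i$. Otherwise, let $m$ be the first index with $I(r_1,\dots,r_m)<\beta$, and choose $\vartheta\in[0,1)$ with $I(r_1,\dots,r_{m-1},\vartheta r_m)=\beta$. Such a $\vartheta$ exists by continuity, and it solves a linear equation. Replace $x_m$ by $\vartheta x_m$ plus mass $1-\vartheta$ on a waiting step, which preserves \eqref{C3} by (P2). Set $\tilde r_m=\vartheta r_m$, and $\tilde r_i=r_i$ for $i<m$. In both cases, arms $1,\dots,m$ are \emph{admitted} and the others wait forever.

\paragraph{The stack.} A \emph{position} of an admitted arm $i$ is a pair $(z,j)$, with $z$ in the support of $x_i$ and $j\in\{0,\dots,k-1\}$. To \emph{advance} the arm is to move it to $(z,j+1)$ if $j<k-1$, and to $(z^+,0)$ otherwise. In the second case the arm \emph{enters} the step $z^+$. Advancing preserves the distribution $\mu_i(z,j)=x_{i,z}/k$. A position $(z,j)$ is a \emph{request} if $z$ is a play and $j=0$. The requests have total $\mu_i$-mass $\tilde r_i$. When $k=1$, positions are simply steps and requests are plays.

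A \emph{configuration} consists of a position $v_i$ for each admitted arm, together with a linear order, the \emph{stack}, on the arms whose position is a request. An arm is \emph{buried} if it is in the stack but not on top. A \emph{visit} to arm $i$ does nothing if $i$ is buried. Otherwise, it pops $i$ if $i$ is in the stack, advances $i$, and pushes $i$ on top if the new position is a request. We regard each push as creating a new request. A \emph{sweep} visits arms $1,\dots,m$ in this order.

We give each configuration the probability
\begin{equation}\label{eq:pi}
\pi=\frac{1}{Z(\tilde{\mathbf r})}\prod_{i\in[m]}\mu_i(v_i).
\end{equation}
These numbers sum to one, because $N$ arms can be stacked in $N!$ ways.

\paragraph{Online phase.} Each round simulates $k$ sweeps. After each sweep, we \emph{mark} the highest unmarked request in the stack, if there is one. The requests marked during a round are the plays of that round. Algorithm~\ref{algo} gives the details.

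\begin{algorithm2e}[t]
\DontPrintSemicolon
\caption{The stack policy with parameter $\beta$.}\label{algo}
Solve \eqref{LP}, sort the arms and perform admission.\;
Draw a configuration from $\pi$ and mark all its requests.\;
\For{$i=1,\dots,m$}{
 Regard the current step $z$ of arm $i$ as already executed, and draw $z^+\sim K_i(z,\cdot)$.\;
 While all other arms wait, use (P3) to bring arm $i$ to a state dominating $s(z^+)$.\;
}
\For{each subsequent round}{
 Do $k$ times: perform a sweep, then mark the highest unmarked request, if any.\;
 Execute every play whose request was marked in this round, and every rest entered in this round. Store their successors. Let all other arms wait.\;
}
\end{algorithm2e}

\paragraph{Three or more plays per round.} For $k\geq3$ we have $\gamma_k>3/4$, and we use a simpler \emph{priority policy}. It draws steps $z_i\sim x_i$ independently and brings the arms, one at a time, to states dominating $s(z_i)$. In each later round, arm $i$ executes $z_i$ if fewer than $k$ of $z_1,\dots,z_{i-1}$ are plays. Otherwise it waits, even if $z_i$ is a rest. At the end of the round, each executed step is replaced by its successor.

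\begin{theorem}\label{thm:main}
Given an instance of $k$-PRB, run the stack policy with $\beta=1/4$ if $k\leq2$, and the priority policy if $k\geq3$. This is a polynomial-time policy that does not use the horizon. From any initial states and for every $T$, its expected payoff in $T$ rounds is at least
\[
\alpha_k\,T\cdot\lp^*-2knD\ \geq\ \max\left\{\frac34,\ 1-\frac{k^k}{e^kk!}\right\}\opt(T)-3knD.
\]
\end{theorem}

\begin{remark}\label{rem:light}
The proof also shows that the stack policy earns at least $(1-\beta)\,T\cdot\lp^*-2knD$ whenever $\beta\geq\sqrt{\max_i\rho_i/k}$. So if no single arm is played often, the relaxation is nearly tight even for $k=1$, however slowly the arms mix.
\end{remark}

\begin{remark}\label{rem:gap}
For $k=1$, the factor $3/4$ in front of $T\cdot\lp^*$ cannot be raised above $15/19$ by any policy, efficient or not (Appendix~\ref{apx:gap}).
\end{remark}

\subsection{Analysis of the Approximation Guarantee}

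\paragraph{Feasibility.} A single sweep can pop many requests, yet only one request is marked per sweep. The simulation could therefore, in principle, need the outcome of a play that has not been made. The fixed order of the visits rules this out.

\begin{lemma}\label{lem:feasible}
Whatever the successors are, every request is marked before it is popped. Consequently, in Algorithm~\ref{algo} each arm executes at most one step per round, and every successor is produced before the round in which it is entered.
\end{lemma}

\paragraph{The distribution of the stack.} Let $\theta_i$ be the probability under $\pi$ that arm $i$ is not buried. We call it the \emph{speed} of the arm.

\begin{lemma}\label{lem:stationary}
Before every visit, the configuration of Algorithm~\ref{algo} has law $\pi$. Under $\pi$, arm $i$ is on top of the stack with probability $\lambda_i=\theta_i\tilde r_i$, and the stack is empty with probability $I(\tilde{\mathbf r})$. The steps entered in any one round have expected total payoff $k\sum_{i\in[m]}w_i\lambda_i$.
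\end{lemma}

\paragraph{From idle time to speed.} The main estimate bounds the speed of every arm in terms of the probability that the stack is empty.

\begin{lemma}\label{lem:speed}
Let $I=I(\tilde{\mathbf r})$. Every admitted arm satisfies $\theta_i\geq2\sqrt I-I$ and $\theta_i\geq1-\tilde r_i/I$.
\end{lemma}

At $I=1/4$, both the guaranteed speed $2\sqrt I-I$ and the used capacity $1-I$ equal $3/4$. Since arms are admitted in order of payoff per play, these two facts together give the ratio $3/4$ (Appendix~\ref{apx:planning}).

\section{Hardness of Approximation}\label{sec:hard}

H\aa stad \cite{Has01} proved that, for every $\epsilon>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than a fraction $7/8+\epsilon$ of the clauses. We call a formula \emph{far from satisfiable} if no assignment satisfies more than $8/9$ of its clauses.

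\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that the following holds for every fixed $k\geq1$. From a 3-CNF formula with $h$ clauses one can construct, in time $h^{O(\log\log h)}$, an instance of $k$-PRB and an integer $T^*$, with $D,T^*\leq h^{O(\log\log h)}$. Transitions are deterministic and every play pays $1$. For every multiple $T$ of $T^*$:
\begin{enumerate}
\item[(a)] if the formula is satisfiable, then $\opt(T)=kT$;
\item[(b)] if it is far from satisfiable, then $\opt(T)\leq(1-c/\sqrt k)\,kT$.
\end{enumerate}
Consequently, suppose that for some constant $\alpha>1-c/\sqrt k$ a polynomial-time policy always earns at least $\alpha\,\opt(T)$ in expectation, up to an additive loss polynomial in $D$ and the input size. Then every problem in NP has a randomized algorithm with running time $N^{O(\log\log N)}$ on inputs of length $N$.
\end{theorem}

\paragraph{Checking a clause robustly.} Let $d=\lceil\log_2(3h)\rceil$, and name the variables by points of $\{0,1\}^d$. Let $\F$ be a prime field of size $q\in[2d,4d]$. A \emph{word} is a function $\F^d\to\F$, listed in lexicographic order as a string of length $M=q^d$. The distance between two words is the fraction of positions where they differ.

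\begin{lemma}\label{lem:languages}
There are nonempty sets of words $L_1,\dots,L_h$, one for each clause, with these properties.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, some word belongs to every $L_i$.
\item[(b)] If it is far from satisfiable, each word is at distance at least $1/4$ from at least $h/9$ of the sets.
\item[(c)] Each $L_i$ is the set of label sequences of the source--sink paths in an edge-labelled layered multigraph, which can be built in time $q^{O(d)}$.
\end{enumerate}
\end{lemma}

\paragraph{Writing words in time.} Let $Q=2^{16}$, and let $\ell$ be the least multiple of $4$ with $\ell\geq24$ and $2^\ell\geq q^{d+1}$.

\begin{lemma}\label{lem:code}
In time $q^{O(d)}$ one can construct strings $\enc(y,b)\in\{Q,\dots,2Q-1\}^\ell$, for $y\in\F^d$ and $b\in\F$, which all have the same sum $\Sigma$ and of which no two have a common subsequence of length $\ell/4$.
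\end{lemma}

A \emph{gadget of scale $W$}, where $W$ is a multiple of $h$, has a \emph{leader}, arm $0$, and \emph{followers} $1,\dots,h$. A symbol $a\in\{Q,\dots,2Q-1\}$ is represented by a \emph{segment} of $4aW$ steps, whose first $W$ steps form its \emph{window}. The leader rests in windows and plays outside them. Follower $i$ plays at those steps of a window whose index is congruent to $i$ modulo $h$, and rests at all other steps. The $\ell$ segments that spell $\enc(y,b)$ form a \emph{block}. Every block has $B=4\Sigma W$ steps.

To build follower $i$, take the graph of $L_i$ and delete everything that lies on no source--sink path. Replace each edge with label $b$ at position $y$ by a path of $B$ steps forming the block of $\enc(y,b)$. Then identify the sink with the source, which is the initial state. A trip from the source back to itself is a \emph{cycle}; it has $MB$ steps and spells a word of $L_i$. The leader is built in the same way from the set of all words, whose graph has $q$ parallel edges in each layer. Finally, add to every state a resting self-loop, called a \emph{stall}. With equality as the order, (P1)--(P3) hold with $D=2MB$.

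Fix a schedule of $T$ rounds. For a function $f$ on $[T]$, let $\|f\|$ denote the average of $|f|$. Let $O_i(t)\in\{0,1\}$ indicate that, at the start of round $t$, the next non-stalling step of arm $i$ lies in a window. Define the \emph{imbalance} and the \emph{stalling} of the gadget by
\[
Y(t)=\frac1h\sum_{i=1}^hO_i(t)-O_0(t),\qquad
S(t)=\mathbf 1[\text{arm $0$ stalls at $t$}]+\frac1h\sum_{i=1}^h\mathbf 1[\text{arm $i$ stalls at $t$}].
\]

\begin{lemma}\label{lem:gadget}
If the formula is far from satisfiable and $T\geq2MB$, then every schedule satisfies $\|Y\|+2\|S\|\geq\epsilon_0$, where $\epsilon_0=1/(5760\,Q)$.
\end{lemma}

\paragraph{Separating the time scales.} The instance of Theorem~\ref{thm:hard} consists of $k$ gadgets with rapidly increasing scales. The imbalance of each gadget is almost constant on the scales of the faster ones, and almost averages to zero on the scales of the slower ones. Unless the arms stall often, the total demand must then exceed the capacity by $\Omega(\sqrt k)$ on average, which is impossible. Appendix~\ref{apx:hard} makes this precise.

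\section{Online Learning Adaptation with Square-Root Regret}\label{sec:learning}

Suppose now that the transitions, the orders and the maps $\phi_i$ are known, as they are in $k$-MLSD, but the mean payoffs are not. Each real play $z$ of arm $i$ reveals an independent payoff in $[0,1]$ with mean $p_i(z)$. The regret is $\alpha_k\opt(T)$ minus the expected payoff of the learner. Let $J=\sum_i|\ZZ_i^\bullet|$.

The learner restarts the planning policy at fixed intervals, using upper confidence bounds \cite{ACF02} in place of the payoffs. Before each restart, it lowers these bounds just enough to satisfy (P1).

\begin{theorem}\label{thm:regret}
Given $T$, there is a polynomial-time learning policy for $k$-PRB with regret
\[
\mathcal O\Big(\sqrt{kJT\,\big(nD+\log(JT)\big)}+knD+J\Big).
\]
\end{theorem}

\section*{Conclusion and Further Directions}

Patience alone makes restless bandits approximable within $\max\{3/4,\gamma_k\}$, and under a standard complexity assumption a loss of order $1/\sqrt k$ is unavoidable. Several questions remain. (a) Our constant $c$ is very small, so the exact threshold for a given $k$ is undetermined. For $k=1$, the worst-case ratio of the optimum to the relaxation lies between $3/4$ and $15/19$. (b) Our reduction takes slightly superpolynomial time, and it uses unordered states with several actions. It therefore gives no lower bound for subclasses such as $k$-MLSD, or for general totally ordered arms with two actions. (c) Mirroring uses the transition probabilities, and it would be useful to learn them together with the payoffs.

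\appendix

\section{Background and Related Work}\label{apx:related}

Kleinberg and Immorlica \cite{KI18} give an approximation scheme for recharging bandits with concave payoffs. Without concavity, Simchi-Levi et al.\ \cite{SLZZ21} obtain $1/4$ for $k=1$, and Papadigenopoulos et al.\ \cite{PCS22} obtain $\gamma_k$. For blocking bandits, the greedy policy attains $1-1/e$ \cite{BSSS19}. With hidden random delays and general downward-closed constraints it attains $1/2$, given an exact optimization oracle \cite{APBCS21}. Kleinberg and Mishra \cite{KM26} prove NP-hardness of exact pinwheel scheduling and of related recurrent scheduling problems. The work closest to ours is \cite{FGPZ23}, from which we take the idea of keeping a real state above a virtual one.

Guha, Munagala and Shi \cite{GMS10} obtain the ratio $1/2$ for a class that they call \emph{monotone bandits}. That class is incomparable with ours: it allows states in which waiting hurts, but it requires transition probabilities of a separable form. Munagala and Shi \cite{MS08} use queueing arguments to prove that an index policy is a $1.51$-approximation for machine replenishment, a problem with two-state arms.

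Virtual copies of the arms also underlie the asymptotically optimal policy of \cite{HXCW23}. Our priority policy resembles the ID policy of \cite{HXCW24}, and its analysis follows Yan's analysis of sequential posted prices \cite{Yan11}. Formula \eqref{eq:pi} is the product form of a closed network with a preemptive last-come-first-served station, whose insensitivity in continuous time is classical \cite{BCMP75,Kel79}. We add the realization in synchronous rounds with indivisible plays, the speed bound and the admission rule.

The recursion in Lemma~\ref{lem:languages} is in the spirit of the sum-check protocol \cite{LFKN92} and of codes that can be decoded from a stream in small space \cite{GZ23,GGS24}. Lemma~\ref{lem:code} is the greedy construction of codes for insertions and deletions, as in \cite{SZ99}.

\section{LP Relaxation Based on Stochastic Dominance: Omitted Proofs}\label{apx:lp}

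\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Run an optimal policy for $T$ rounds. Then continue each arm $i$ separately, using (P3), until its state dominates its initial state $s_i^0$. This takes $D_i\leq D$ further steps in expectation. Let $y_{i,z}$ be the expected number of occurrences of $z$ in the whole trajectory. Let $\nu_i$ be the measure that counts the expected visits to each state at all times other than the first and the last. Then
\[
\sum_zy_{i,z}P_i(z)=\nu_i+\mathrm{Law}(\text{last state})\ \succeq\ \nu_i+\delta_{s_i^0}=\sum_zy_{i,z}\,\delta_{s(z)}.
\]
Add mass $nD-D_i$ to a waiting step, which preserves this relation by (P2), and divide by $T+nD$. The result satisfies \eqref{C2} and \eqref{C3}. It satisfies \eqref{C1} because the expected number of plays was at most $kT+nD\leq k(T+nD)$. Payoffs are nonnegative, so $(T+nD)\lp^*\geq\opt(T)$. The lemma follows from $\lp^*\leq k$.
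\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mirror}]
Let $s'$ be the real state. Take the step $z'=\phi_i(z,s')$ and observe the new real state $u'\sim P_i(z')$. By (P1), there is a coupling of $P_i(z')$ and $P_i(z)$ supported on pairs with $u'\succeq u$. Draw $u$ from its conditional law given $u'$, so that $u\sim P_i(z)$. Now make the last two draws of Definition~\ref{def:chain}. The resulting $z^+$ has law $K_i(z,\cdot)$, and $u'\succeq u\succeq s(z^+)$. The conditional statement holds because the arms move independently and all draws use fresh randomness.
\end{proof}

\section{Analysis of the Approximation Guarantee: Omitted Proofs}\label{apx:planning}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
The requests of the initial configuration are marked from the start. For the others, assign the time $e+i/m$ to the visit of arm $i$ in sweep $e$. A request is pushed and popped at visits to the same arm, so its lifetime is an integer.

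Consider any request that is pushed and later popped. The time it spends on top equals its lifetime minus the lifetimes of the requests pushed directly onto it, all of which are popped before it. This time is therefore an integer. It is also positive, since the request remains on top until the next visit. Hence the request spends at least one unit of time on top.

Now let a request $R$ be pushed in sweep $a$ and popped in sweep $b$. Every request that ever lies above $R$ is pushed and popped during the lifetime of $R$, which is $b-a$. These requests and $R$ itself occupy the top at disjoint times, so there are at most $b-a-1$ of them. If $R$ were still unmarked when popped, then after each of the sweeps $a,\dots,b-1$ a different request above $R$ would have been marked. That gives $b-a$ such requests, a contradiction.

For the second claim, define the \emph{due sweep} of a rest to be the sweep in which it is entered, and that of a play to be the sweep after which it is marked. Each step entered in the online phase is executed in the round that contains its due sweep $e$. For either kind of step, the arm first advances from $(z,0)$ in sweep $e+1$ or later. Entering $z^+$ takes $k$ advances, so it happens in sweep $e+k$ or later. This sweep belongs to a later round, and so does the due sweep of $z^+$.
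\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stationary}]
The steps executed in a round are determined by the initial configuration and the successors produced earlier. By Lemma~\ref{lem:mirror}, the initial configuration and the successors therefore have the same joint law as if every successor were drawn directly from its kernel with fresh randomness. In that experiment, a successor has no influence on the configuration until the visit that enters it, so it may as well be drawn at that visit. It thus suffices to show that a visit with fresh randomness preserves $\pi$.

Fix an arm $i$. The configurations in which $i$ is not buried correspond bijectively to pairs consisting of a configuration of the other arms and a position of $i$. Indeed, if that position is a request, then $i$ must be on top. By \eqref{eq:pi}, it follows that
\begin{equation}\label{eq:theta}
\theta_i=Z(\tilde{\mathbf r}_{-i})/Z(\tilde{\mathbf r}),
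\end{equation}
where $\tilde{\mathbf r}_{-i}$ omits coordinate $i$. It also follows that, given that $i$ is not buried, $v_i$ has law $\mu_i$ and is independent of the configuration of the other arms. A visit leaves that configuration unchanged, applies to $v_i$ a kernel that preserves $\mu_i$, and keeps $i$ unburied. It fixes every configuration in which $i$ is buried. So it preserves $\pi$.

The same description shows that $i$ is on top with probability $\theta_i\tilde r_i$. It also shows that a visit to $i$ enters step $z$ with probability $\theta_ix_{i,z}/k$. The expected payoff of the step entered at this visit is thus $\theta_i\tilde r_iw_i$, and each round has $k$ visits to $i$. The probability of an empty stack is read off from \eqref{eq:pi}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
Since $I\geq\beta>0$, every $\tilde r_j$ is less than $1$. Let $N'$ be a sum of independent Bernoulli variables with means $\tilde{\mathbf r}_{-i}$, and put
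\[
c_l=l!\,\PP(N'=l),\qquad Z'=\sum_{l\geq0}c_l,\qquad Z''=\sum_{l\geq0}(l+1)c_l.
\]
The ratio $c_l/c_0$ is the sum, over all sequences of $l$ distinct admitted arms other than $i$, of the product of the numbers $\tilde r_j/(1-\tilde r_j)$ along the sequence. Cutting a sequence of length $l+l'$ after its first $l$ entries is an injection into pairs of such sequences. Hence $c_0c_{l+l'}\leq c_lc_{l'}$. Summing over all $l,l'\geq0$ gives
\begin{equation}\label{eq:cut}
c_0Z''\leq(Z')^2.
\end{equation}

Write $r=\tilde r_i$ and $Z=Z(\tilde{\mathbf r})$. Conditioning on the $i$-th Bernoulli variable gives $Z=(1-r)Z'+rZ''$ and $I=(1-r)c_0/Z$. By \eqref{eq:theta}, $\theta_i=Z'/Z$. Let $u=(1-r)\theta_i>0$, the probability that arm $i$ is outside the stack. Then $1-u=rZ''/Z$, and \eqref{eq:cut} yields
\[
I\,(1-u)=\frac{r(1-r)\,c_0Z''}{Z^2}\leq r(1-r)\,\theta_i^2=u\,\lambda_i.
\]
Therefore
\[
\theta_i=u+\lambda_i\geq u+\frac Iu-I\geq2\sqrt I-I.
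\]
Moreover, $1-\theta_i\leq1-u\leq u\lambda_i/I\leq r/I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:light}]
Since $w_1\geq\dots\geq w_n\geq0$, summation by parts shows that, for any numbers $a_i$ and $b_i$,
\begin{equation}\label{eq:abel}
\sum_{i\leq l}a_i\geq\sum_{i\leq l}b_i\ \text{ for all } l\in[n]\quad\Longrightarrow\quad\sum_iw_ia_i\geq\sum_iw_ib_i.
\end{equation}
Let $G_t\leq k$ be the total payoff of the virtual steps executed in the $t$-th round of the online phase.

\emph{The stack policy.} At most $k$ requests are marked per round, so by Lemmas~\ref{lem:mirror} and~\ref{lem:feasible} the policy is well defined and feasible. Suppose that $\beta=1/4$ or $\beta^2\geq\max_ir_i$. As $I(\tilde{\mathbf r})\geq\beta$ and $2\sqrt I-I$ increases on $[0,1]$, Lemma~\ref{lem:speed} gives $\theta_i\geq1-\beta$ for every admitted arm. Set $\lambda_i=0$ for $i>m$. We claim that
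\[
\sum_{i\leq l}\lambda_i\geq(1-\beta)\sum_{i\leq l}r_i\qquad\text{for all }l\in[n].
\]
If all arms were admitted in full, or if $l<m$, this holds term by term. Otherwise $l\geq m$ and $I(\tilde{\mathbf r})=\beta$. The left side is then the probability that the stack is nonempty, which is $1-\beta$, and the claim follows from $\sum_ir_i\leq1$.

By \eqref{eq:abel} and Lemma~\ref{lem:stationary}, the steps entered in each round have expected payoff at least $(1-\beta)\lp^*$. At the end of a round, each arm has at most one step that was entered and not yet executed. Hence
\[
\E\sum_{t\leq T}G_t\geq(1-\beta)\,T\cdot\lp^*-n.
\]

\emph{The priority policy.} By construction, at most $k$ plays are executed per round. Think of a round as updating $z_n,z_{n-1},\dots,z_1$ in this order. The update of $z_i$ applies either $K_i$ or the identity, and the choice depends only on $z_1,\dots,z_{i-1}$, which have not yet changed. Each update therefore preserves the product of the distributions $x_i$, and so $(z_1,\dots,z_n)$ has this law in every round.

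Let $N_l$ be the number of plays among $z_1,\dots,z_l$, and let $a_i=\rho_i\,\PP(N_{i-1}<k)$. By independence, $\E G_t=\sum_iw_ia_i$ and $\sum_{i\leq l}a_i=\E\min\{N_l,k\}$. We now use the correlation gap of the uniform matroid \cite{Yan11}: a sum $N$ of independent Bernoulli variables with $\E N\leq k$ satisfies $\E\min\{N,k\}\geq\gamma_k\,\E N$. Thus $\sum_{i\leq l}a_i\geq\gamma_k\sum_{i\leq l}\rho_i$, and \eqref{eq:abel} gives $\E G_t\geq\gamma_k\lp^*$.

\emph{Initialization.} For both policies, the online phase starts after $T_0$ rounds, where $\E T_0\leq nD$. By Lemma~\ref{lem:mirror}, the mean payoffs of the real steps in the first $T$ rounds add up to at least $\sum_{t\leq T}G_t-kT_0$. Taking expectations and using $n\leq knD$ proves the bounds in terms of $\lp^*$. Lemma~\ref{lem:lp} then gives the bound in terms of $\opt(T)$.

\emph{Running time.} Only the draw from $\pi$ needs comment. The set $V$ of arms in the stack has probability proportional to $|V|!\prod_{i\in V}\tilde r_i\prod_{i\notin V}(1-\tilde r_i)$. We draw it one arm at a time. Each conditional probability is computed from quantities $\E[(a+N)!]$, with $a\leq n$ an integer and $N$ a sum of independent Bernoulli variables, whose law is found by dynamic programming. We then order $V$ uniformly, and draw each $v_i$ from $\mu_i$ conditioned on being or not being a request.
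\end{proof}

\section{Hardness of Approximation: Omitted Proofs}\label{apx:hard}

\begin{proof}[Proof of Lemma~\ref{lem:languages}]
For $j\in\{0,1\}^e$ and $b\in\F$, we define a set $L(j,b)$ of functions $\F^e\to\F$ by induction on $e$. For $e=0$, it contains only the constant $b$. For $e\geq1$, a function $\omega$ belongs to $L(j,b)$ if there is an affine map $f:\F\to\F$ such that
\[
f(j_1)=b\qquad\text{and}\qquad\omega(y,\cdot)\in L\big((j_2,\dots,j_e),f(y)\big)\quad\text{for all }y\in\F.
\]
Two facts follow by induction. First, every multilinear polynomial $\omega$ belongs to $L(j,\omega(j))$: take $f(y)=\omega(y,j_2,\dots,j_e)$. Second, if $b\neq b'$, then members of $L(j,b)$ and $L(j,b')$ are at distance at least $(1-1/q)^e$. Indeed, their affine maps are distinct, and so agree on at most one $y$. For $e=d$, this distance is at least $1-d/q\geq1/2$.

If clause $i$ has variables $j,j',j''$, let $L_i$ be the union of the sets $L(j,b)\cap L(j',b')\cap L(j'',b'')$ over the Boolean values $b,b',b''$ that satisfy it. The multilinear extension of any assignment satisfying the clause lies in $L_i$. This proves nonemptiness and (a).

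For (b), fix a word $\omega$. Give variable $j$ the value $b\in\{0,1\}$ if $\omega$ is at distance less than $1/4$ from $L(j,b)$. At most one $b$ qualifies; if none does, choose arbitrarily. This assignment satisfies every clause $i$ for which $\omega$ is at distance less than $1/4$ from $L_i$. So there are at most $8h/9$ such clauses.

For (c), unfold the definition. A proof that $\omega\in L(j,b)$ attaches an affine map to every string in $\F^0\cup\dots\cup\F^{d-1}$. If $f_1,\dots,f_d$ are the maps attached to the proper prefixes of a position $y$, the conditions are
\[
f_1(j_1)=b,\qquad f_{e+1}(j_{e+1})=f_e(y_e)\quad(1\leq e<d),\qquad\omega(y)=f_d(y_d).
\]
A node in the layer of $y$ records one list $f_1,\dots,f_d$ for each of the three variables. We require that each list obeys the middle conditions, that the three values $f_1(j_1)$ are Boolean and satisfy the clause, and that the three values $f_d(y_d)$ coincide. This common value labels the edges leaving the node. Nodes of consecutive positions are joined if they agree on the maps attached to the common prefixes of the two positions. The nodes of the last layer are joined to a sink, and those of the first layer are merged into a source. Source--sink paths then correspond to triples of proofs for one word, and there are at most $q^{7d}+1$ nodes.
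\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
A given string has a common subsequence of length $\ell/4$ with at most
\[
\binom{\ell}{\ell/4}^2Q^{3\ell/4}\leq4^\ell Q^{3\ell/4}=Q^\ell/4^\ell
\]
strings. A greedy search through all $Q^\ell$ strings therefore selects at least $4^\ell$, no two of which have such a subsequence. Their sums take at most $Q\ell\leq2^\ell$ values, so at least $2^\ell\geq q^{d+1}$ of them have the same sum. The search takes time $2^{O(\ell)}=q^{O(d)}$.
\end{proof}

Below, $\kappa=\ell W/B=\ell/(4\Sigma)$ is the fraction of the steps of a block that lie in windows. It does not depend on $W$, and $1/(8Q)\leq\kappa\leq1/(4Q)$.

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
The \emph{script} of an arm is its sequence of non-stalling steps, numbered from $0$ and extended arbitrarily beyond round $T$. Let $u_i(t)$ be the number of such steps that arm $i$ takes before round $t$. We say that in round $t$ the arm is at step $u_i(t)$ of its script, and hence in the window, segment, block or cycle containing that step.

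Fix a follower $i$. Call round $t$ \emph{bad} if arm $0$ or arm $i$ stalls in it, or if $O_i(t)\neq O_0(t)$. The difference $u_i-u_0$ changes only in bad rounds, and then by at most one.

\emph{Blocks.} Suppose that the leader completes a block with symbols $a_1,\dots,a_\ell$, and that fewer than $\ell W/10$ of the rounds it spends there are bad. We show that, in one of these rounds, the follower is in a block with the same codeword.

Call $j\in[\ell-1]$ \emph{clean} if the leader spends fewer than $W$ bad rounds in its segments $j$ and $j+1$ together. Each bad round counts for at most two indices, so at least $\ell-1-\ell/5\geq3\ell/4$ indices are clean. Let $t_j$ be the first round that is not bad and in which the leader is in window $j$. If $j$ is clean, then $t_j$ and $t_{j+1}$ exist, and in both rounds the follower is in a window. Let these windows start at steps $v\leq v'$ of its script.

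Between $t_j$ and $t_{j+1}$, the increase of $u_0$ differs from $4a_jW$ by less than $W$. The increase of $u_i$ differs from $v'-v$ by less than $W$. The two increases differ from each other by less than $W$. Hence
\[
|v'-v-4a_jW|<3W.
\]
But $v'-v$ is $4W$ times the sum of the follower's symbols from $v$ up to $v'$, so this sum equals $a_j$. All symbols lie in $\{Q,\dots,2Q-1\}$, so the sum has exactly one term. In other words, at $t_j$ the follower is in a segment with symbol $a_j$, and at $t_{j+1}$ it is in the next segment.

The clean indices are thus matched, in strictly increasing order, to segments of the follower with equal symbols. While the leader is in its block, $u_i$ increases by less than $B+\ell W/10<2B$, so the follower meets at most three blocks. One of them contains at least $\ell/4$ matched segments. By Lemma~\ref{lem:code}, it has the same codeword as the leader's block, and hence the same position and label.

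\emph{Cycles.} Suppose that the leader completes a cycle spelling the word $\omega$, and that fewer than $M\ell W/40$ of the rounds it spends there are bad. The previous argument then applies to more than $3M/4$ of its blocks. For each of them, there is a round in which both arms are in blocks with the same position and label. In that round, $u_i-u_0$ is within $B$ of $\nu MB$, where $\nu$ is the difference between the cycle numbers of the two arms.

During the leader's cycle, $u_i-u_0$ varies by less than $M\ell W/40<(M-2)B$. So $\nu$ is the same for all these blocks, and the matched blocks of the follower belong to a single cycle. That cycle spells a word of $L_i$ at distance less than $1/4$ from $\omega$.

\emph{Counting.} By Lemma~\ref{lem:languages}(b), in each completed cycle of the leader at least $h/9$ followers have at least $M\ell W/40\geq MB/(320Q)$ bad rounds. The leader stalls at most $T\|S\|$ times, so it completes at least
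\[
\frac{T(1-\|S\|)}{MB}-1\geq\frac{T(1/2-\|S\|)}{MB}
\]
cycles. On the other hand, $|Y(t)|=\frac1h\sum_i|O_i(t)-O_0(t)|$, so round $t$ is bad for at most a fraction $|Y(t)|+S(t)$ of the followers. Therefore
\[
\|Y\|+\|S\|\geq\frac{1/2-\|S\|}{2880\,Q},
\]
which implies the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\eta=\epsilon_0^3/2000$ and $A=\lceil8Qk/\eta\rceil$. Put $m_0=Ah$ and, for $g=1,\dots,k$,
\[
W_g=A\,m_{g-1},\qquad B_g=4\Sigma W_g,\qquad m_g=A\,B_g.
\]
The instance has one gadget of each scale $W_g$, and $T^*=2Mm_k$. Since $q^{O(d)}=h^{O(\log\log h)}$ and $m_k=Ah(4\Sigma A^2)^k$ with $\Sigma=O(d\log q)$, the size bounds hold for fixed $k$.

If the formula is satisfiable, let all arms repeat a word common to the sets $L_i$, without stalling. Each gadget then makes exactly one play per round. This proves (a).

For (b), fix a feasible schedule for a multiple $T$ of $T^*$. As the instance is deterministic, it suffices to bound the payoff of this schedule. Let $Y_g$ and $S_g$ be the imbalance and the stalling of gadget $g$, and let $\sigma=\sum_g\|S_g\|$. Partition $[T]$ into consecutive intervals of length $m_g$, and let $E_g$ be the operator that averages a function over each of them. These partitions are nested. We need three estimates.

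First, every indicator $O_i$ of gadget $g$ keeps its value for at least $W_g$ rounds before it changes. So the intervals of length $m_{g-1}$ on which it is not constant cover at most a fraction $m_{g-1}/W_g=1/A$ of $[T]$. Hence
\begin{equation}\label{eq:fine}
\|Y_g-E_{g-1}Y_g\|\leq2/A.
\end{equation}

Second, sum $O_i-\kappa$ over an interval of length $m_g$. Each stalling round contributes at most $1$ in absolute value. The other rounds run through consecutive steps of the script. Complete blocks contribute zero, and the at most two partial blocks contribute at most $2\ell W_g\leq B_g$ in absolute value. Hence
\begin{equation}\label{eq:coarse}
\|E_gY_g\|\leq\|S_g\|+2/A.
\end{equation}

Third, consider an interval of length $m_0$. A leader plays in each of its rounds with $O_0=0$, unless it stalls. A follower meets at most one window, and if it takes $u$ steps there, it plays at least $u/h-1$ times. So gadget $g$ makes at least $\sum_t(1+Y_g(t)-S_g(t))-h$ plays in the interval. All gadgets together make at most $km_0$ plays. Hence, pointwise,
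\begin{equation}\label{eq:capacity}
E_0\sum_gY_g\leq E_0\sum_gS_g+k/A.
\end{equation}

We now show that $\sigma>\eta\sqrt k$. Suppose not, and note that $k/A\leq\eta$. Let
\[
\Delta_g=E_{g-1}Y_g-E_gY_g,\qquad X=\sum_g\Delta_g,
\]
and view these as random variables by choosing $t\in[T]$ uniformly. Then $\Delta_k,\dots,\Delta_1$ are martingale differences, each bounded by $2$ in absolute value. By \eqref{eq:fine} and \eqref{eq:coarse},
\begin{equation}\label{eq:close}
\sum_g\|\Delta_g-Y_g\|\leq\sigma+4\eta.
\end{equation}
Since $X=E_0X$ and $X$ has mean zero, \eqref{eq:capacity} and \eqref{eq:close} give
\begin{equation}\label{eq:upper}
\E|X|=2\,\E\max\{X,0\}\leq2(2\sigma+5\eta)\leq14\,\eta\sqrt k.
\end{equation}
In the other direction, Lemma~\ref{lem:gadget} and \eqref{eq:close} give
\[
\sum_g\|\Delta_g\|\geq k\epsilon_0-3\sigma-4\eta\geq k\epsilon_0/2.
\]
By orthogonality and the Cauchy--Schwarz inequality, $\E X^2=\sum_g\E\Delta_g^2\geq k\epsilon_0^2/4$. Azuma's inequality gives $\PP(|X|\geq a)\leq2e^{-a^2/(8k)}$, and integrating yields $\E X^4\leq256k^2$. By H\"older's inequality,
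\[
\E|X|\geq\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}\geq\frac{\epsilon_0^3\sqrt k}{128}>14\,\eta\sqrt k.
\]
This contradicts \eqref{eq:upper}, so $\sigma>\eta\sqrt k$.

It remains to convert stalls into lost payoff. An arm of gadget $g$ that takes $u$ non-stalling steps begins at most $u/B_g+1$ blocks. It thus plays at most $(1-\kappa)(u+B_g)$ times if it is the leader, and at most $\kappa(u+B_g)/h$ times if it is a follower. As $1-\kappa\geq\kappa$, the gadget earns at most $T-\kappa T\|S_g\|+B_g$. Also $\sum_gB_g\leq kT/(2A)\leq\eta T/(16Q)$. The total payoff is therefore at most
\[
kT-\frac{\eta\sqrt k}{8Q}\,T+\frac{\eta}{16Q}\,T\leq\Big(1-\frac c{\sqrt k}\Big)kT,\qquad\text{where } c=\frac{\eta}{16Q}.
\]
This proves (b).

Finally, suppose that a policy as in the last part of the theorem exists, and put $\delta=\alpha-(1-c/\sqrt k)>0$. Choose a multiple $T\leq h^{O(\log\log h)}$ of $T^*$ for which the additive loss is at most $\delta kT/2$. Simulate the policy for $T$ rounds, and accept if its payoff exceeds $(1-c/\sqrt k)kT$. By (b), a formula far from satisfiable is never accepted. The payoff is always at most $kT$, so by (a) a satisfiable formula is accepted with probability at least $\delta/2$. A constant number of repetitions, together with H\aa stad's theorem, completes the proof.
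\end{proof}

\section{Online Learning Adaptation: Omitted Proofs}\label{apx:learning}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We drop arm indices from the payoffs and the maps $\phi_i$. Let $\Lambda=\ln(2JT^2)$ and $H=\lceil\sqrt{knDT/J}\rceil$. Divide time into episodes of $H$ rounds, the last possibly shorter.

At the start of an episode, suppose that the play $z$ has been taken $n_z$ times, with empirical mean $\hat p(z)$. Put $\bar p(z)=\min\{1,\hat p(z)+\sqrt{\Lambda/n_z}\}$, or $\bar p(z)=1$ if $n_z=0$. Let $U(z)$ be the minimum of $\bar p(z')$ over all steps $z'$ obtained from $z$ by zero or more applications of the maps $\phi(\cdot,s')$. For rests, let $U(z)=0$. Then $U\leq\bar p$ on plays, and (P1) holds with $U$ in place of $p$. During the episode, run the policy of Theorem~\ref{thm:main} from the current states, with payoffs $U$ and the given maps $\phi$.

Let $\mathcal G$ be the event that, at the start of every episode, $|\hat p(z)-p(z)|\leq\sqrt{\Lambda/n_z}$ for all plays $z$ with $n_z>0$. By Hoeffding's inequality and a union bound over steps and sample sizes, $\PP(\mathcal G)\geq1-1/T$. If these inequalities hold at the start of an episode, then $\bar p(z')\geq p(z')\geq p(z)$ for each $z'$ in the definition of $U(z)$. So $U\geq p$, and the value of \eqref{LP} with payoffs $U$ is at least $\lp^*$.

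Apply Theorem~\ref{thm:main} to each episode, conditionally on its past. The expected sum of $U(z)$ over all real steps taken by the learner is then at least
\[
\alpha_k(1-1/T)\,T\cdot\lp^*-2knD\lceil T/H\rceil.
\]

We next compare $U$ with $p$ on the real steps. A step is taken at most once per round, so its $j$-th use occurs in an episode with $n_z\geq j-H$. On $\mathcal G$, this use contributes at most $1$ to the sum of $U-p$ if $j\leq H$, and at most $2\sqrt{\Lambda/(j-H)}$ otherwise. A step used $N_z$ times thus contributes at most $H+4\sqrt{\Lambda N_z}$. Since $\sum_zN_z\leq kT$, the total is at most $JH+4\sqrt{\Lambda JkT}$. The complement of $\mathcal G$ adds at most $k$ in expectation. By Lemma~\ref{lem:lp}, the regret is at most
\[
knD+2k+2knD\lceil T/H\rceil+JH+4\sqrt{\Lambda JkT},
\]
and the choice of $H$ gives the stated bound.
\end{proof}

\section{Additional Remarks}

\subsection{A Limit for the Relaxation}\label{apx:gap}

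We prove Remark~\ref{rem:gap}. Take $k=1$ and three identical arms, each with a high and a low state. In the low state, an arm can only rest, and it becomes high with probability $\epsilon$. In the high state, it can wait, or it can play, which pays $1$ and makes it low with probability $2\epsilon$. These arms are patient. Putting mass $1/3$ on the play and $2/3$ on the rest in the low state conserves flow, so $\lp^*=1$.

Let $N$ be the number of high arms, and let $(d_0,\dots,d_4)=(0,5,3,2,0)/19$. Consider the potential $\epsilon^{-1}\sum_{l\leq N}d_l$. If $u\in\{0,1\}$ plays are made in a round, the payoff plus the expected change of the potential is
\[
u\,(1-2d_N)+(3-N)\,d_{N+1}+\mathcal O(\epsilon).
\]
For $N=0$ we must have $u=0$, and for $N\geq1$ the main term is largest at $u=1$. In all four cases the expression is at most $15/19+\mathcal O(\epsilon)$. The potential is bounded, so $\limsup_T\opt(T)/T\leq15/19+\mathcal O(\epsilon)$.

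\subsection{Examples of Patient Arms}\label{apx:examples}

\paragraph{Last switch dependent arms.} After merging saturated states, an arm of $k$-MLSD has as its states the nonzero integers in $[\tau^{\min},\tau^{\max}]$, with the usual order. A play sends $\tau>0$ to $-1$, and $\tau<0$ to $\max\{\tau-1,\tau^{\min}\}$. A rest sends $\tau<0$ to $1$, and $\tau>0$ to $\min\{\tau+1,\tau^{\max}\}$. Both maps and the payoff are nondecreasing, which gives (P1). A rest never lowers the state, which gives (P2). After $\tau^{\max}$ rests the arm is in its top state, which gives (P3). Recharging and blocking bandits are special cases.

\paragraph{Random announced delays.} Suppose that a play blocks the arm for a bounded random time, which is revealed right after the play. The state is the remaining time, shorter times are higher, and only the state $0$ has a play. Then $D$ is at most the largest delay.

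\paragraph{Queues and renewable stocks.} Let the state be $s\in\{0,\dots,b\}$. Let the inflow $\xi$ and the service capacity $\chi$ be nonnegative integer random variables, drawn afresh in each round, with $\PP(\xi>0)>0$. A rest leads to $\min\{b,s+\xi\}$. A play has mean payoff proportional to $\E\min\{s,\chi\}$ and leads to $\min\{b,\max\{s-\chi,0\}+\xi\}$. Using the same $(\xi,\chi)$ for two states gives the couplings of (P1). Resting gives (P2) and (P3).

\paragraph{Processes that can be paused.} Take any communicating Markov decision process in which the payoffs come from plays, and add a resting self-loop to each state. With equality as the order, (P1) is vacuous and (P2) and (P3) hold. The arms in Theorem~\ref{thm:hard} are of this type.

\end{document}
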